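\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,geometry}
\setcitestyle{square,authoryear}

\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\df}[1]{\textbf{#1}}

\title{Swap Bounded Envy by One Replacement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Echenique, Goel, and Lee study the assignment of one object to each agent in each of several periods. They show that, for monotonic, responsive, and directionally separable preferences, their TTC+SD mechanism is envy-free up to one good and has swap bounded envy. We give a simpler proof. A single induction shows that any envy disappears when one object in the envied bundle is replaced by another object from the same period, and each of the two guarantees then follows in one line. The proof does not use responsiveness.
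\end{abstract}

\section{Introduction}

A college must give each student a dorm room in each of four years. This is the motivating example of \citet{EGL}, henceforth EGL. Suppose that, once the rooms are assigned, Alice would rather have Bob's four rooms than her own. How can the college convince her that the difference is small?

EGL provide two answers that can be given together. The first is that Alice would stop envying Bob if he went without a room in one year. This is \df{envy-freeness up to one good (EF1)}. The second exhibits a reference sequence of four rooms, no better for Alice than her own. If she held the reference sequence, trading rooms with Bob in one year would leave her without envy. This is \df{swap bounded envy (swapBE)}. The main result of EGL, their Proposition~2, is that alternating Top Trading Cycles (TTC) with Serial Dictatorship (SD) delivers both properties when preferences are monotonic, responsive, and directionally separable.

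Now consider a third answer: ``There is one year in which we could replace Bob's room by another dorm room, and you would no longer envy him.'' This answer contains the other two. Having no room that year is no better than having the replacement, which gives EF1. And Bob's altered sequence can serve as the reference, because trading with Bob in the altered year simply interchanges the two sequences. This gives swapBE.

The third answer is also easier to establish. EGL carry two properties separately through every round of the mechanism, and one of them involves two comparisons with an unrestricted reference bundle. We carry one property, consisting of one comparison. The argument proves their result in full, for the same mechanism. It needs only one direction of their separability condition, uses monotonicity only to deduce EF1, and does not use responsiveness.

\paragraph{Related Literature.}

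The model, the mechanism, and the notion of swapBE are due to \citet{EGL}, whose proof is the only earlier proof of the result that we know. SwapBE relaxes the swap envy-freeness of \citet{CN}. In their Remark~2, EGL observe that EF1 would imply swapBE if a reference bundle could contain the outside option, since the envied bundle with one object dropped would then be a reference. Our deduction of swapBE is that observation, with a real object in place of the outside option. What we add is that the mechanism always supplies such an object, and that this is the only fact the induction has to maintain.

Trading bundles to remove envy cycles goes back to \citet{LMMS}, and TTC is Gale's algorithm \citep{SS}. \citet{BB} alternate cycle removal with rounds of picking in which envious agents precede those they envy, and obtain EF1 under cardinality constraints for additive utilities. Our induction over rounds, with two cases for the picking stage, follows the pattern of their proof and of EGL's.

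\section{Setup}

There are $n$ agents and $T$ periods. In period $t$ there is a set $O_t$ of $n$ objects, and also a null object $\emptyset_t\notin O_t$ that stands for the outside option. Agent $i$ has a complete and transitive preference $\succeq_i$ over the bundles in $\prod_{t=1}^T (O_t\cup\{\emptyset_t\})$. We write $(o,x_{-t})$ for the bundle $x$ with its period-$t$ entry changed to $o$.

Let $X_t=O_1\times\dots\times O_t$. An element of $X_t$ is regarded as a bundle by filling the periods after $t$ with null objects. The allocations $\mu$ that concern us give each agent $i$ a bundle $\mu(i)\in X_T$, and give no object to two agents.

\paragraph{Properties of preferences.}

A preference $\succeq_i$ is \df{monotonic} if $x\succeq_i(\emptyset_t,x_{-t})$ for every bundle $x$ and period $t$. It is \df{responsive} if there is a ranking $R_i$ of the objects, null objects included, such that $(o,x_{-t})\succeq_i(o',x_{-t})$ exactly when $o\mathrel{R_i}o'$. It is \df{directionally separable} if, for all $t\ge2$, $x,y\in X_{t-1}$, and $o\in O_t$, the implication
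\begin{equation}\label{eq:sep}
x\succeq_i y\implies (x,o)\succeq_i(y,o)
\end{equation}
and its converse both hold. EGL assume all three properties, monotonicity being a standing assumption of their paper.

\paragraph{Fairness.}

Agent $i$ \df{envies} agent $j$ if $\mu(j)\succ_i\mu(i)$. The two bounds on envy are as follows.

\begin{definition}
An allocation $\mu$ is \df{EF1} if, whenever $i$ envies the holder of a bundle $y$, there is a period $s$ with $\mu(i)\succeq_i(\emptyset_s,y_{-s})$.

It has \df{swapBE} if, whenever $i$ envies the holder of a bundle $y$, there are a reference bundle $z\in X_T$ and a period $s$ with
\[
\mu(i)\succeq_i z\qquad\text{and}\qquad (y_s,z_{-s})\succeq_i(z_s,y_{-s}).
\]
\end{definition}

We call two bundles in $X_t$ \df{neighbors} if they differ in at most one period. Passing to a neighbor may replace an object, but never by the null object.

\section{The TTC+SD mechanism}

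The mechanism builds the bundles one period at a time. Round~1 hands out the objects of $O_1$ arbitrarily, one per agent. Each round $t=2,\dots,T$ begins with every agent holding a bundle in $X_{t-1}$, and has two stages.

\begin{itemize}
\item \textbf{TTC.} Each remaining agent points to one of her favorite remaining bundles, and each remaining bundle points to its holder. The agents on a cycle take the bundles they point to and leave with them. This step is repeated until everyone has left.

\item \textbf{SD.} The agents pick from $O_t$ one at a time. Those who left TTC later pick earlier, and those who left at the same step are ordered arbitrarily. An agent holding $x$ takes an available object $o$ for which she likes $(x,o)$ best, and $(x,o)$ becomes her bundle.
\end{itemize}

With responsive preferences, agent $i$ simply picks her $R_i$-best available object, so this is the mechanism of EGL. Ties may be broken in any way.

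\begin{proposition}\label{prop:main}
Suppose that every agent's preference satisfies~\eqref{eq:sep}. Then any allocation produced by TTC+SD has swapBE. If preferences are also monotonic, the allocation is EF1 as well.
\end{proposition}

In particular, both conclusions hold for monotonic, responsive, and directionally separable preferences. This is Proposition~2 of EGL.

\begin{proof}
Fix an agent $i$. We show that after every stage,
\begin{equation}\tag{$*$}\label{eq:inv}
\text{$i$ weakly prefers her bundle to some neighbor of each agent's bundle.}
\end{equation}
This holds after round~1, when her own bundle is a neighbor of every bundle.

TTC preserves~\eqref{eq:inv}. It leaves the set of bundles unchanged, and it cannot make $i$ worse off, because her old bundle remains available until she leaves.

In the SD stage, say that $i$ extends $x$ to $(x,a)$ and that an agent $j$ extends $y$ to $(y,b)$. By~\eqref{eq:inv}, $x\succeq_i z$ for some neighbor $z$ of $y$.
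\begin{enumerate}
\item If $i$ picks before $j$, she could have taken $b$. Together with~\eqref{eq:sep}, this gives $(x,a)\succeq_i(x,b)\succeq_i(z,b)$.
\item Otherwise $j$ left TTC no earlier than $i$, so $y$ was available when $i$ took $x$. Thus $x\succeq_i y$, and~\eqref{eq:sep} gives $(x,a)\succeq_i(y,a)$.
\end{enumerate}
Both $(z,b)$ and $(y,a)$ are neighbors of $(y,b)$, so SD preserves~\eqref{eq:inv}.

Finally, suppose that $i$ envies the holder of $y$ in the resulting allocation $\mu$. By~\eqref{eq:inv}, there are $z\in X_T$ and a period $s$ with $z_{-s}=y_{-s}$ and $y\succ_i\mu(i)\succeq_i z$. Then
\[
(y_s,z_{-s})=y\succ_i z=(z_s,y_{-s}),
\]
which proves swapBE. If $\succeq_i$ is monotonic, then $\mu(i)\succeq_i z\succeq_i(\emptyset_s,z_{-s})=(\emptyset_s,y_{-s})$, which proves EF1.
\end{proof}

Stopping the argument after round $t$ gives the same guarantees for the allocation of the first $t$ periods held at that time. The observations below compare the proof with the original one; the proof does not depend on them.

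\begin{remark}
Property~\eqref{eq:inv} is strictly stronger than EF1 and swapBE together. Take two agents, two periods, and objects $H$ and $L$ in each period. Both agents have additive utilities, with values $7$ for $H$, $4$ for $L$, and $0$ for the null object. Give $(L,L)$ to agent $i$ and $(H,H)$ to the other agent. The allocation is EF1 because $8\ge7$. It has swapBE with reference $(L,L)$, because a swap leaves two bundles worth $11$. But every neighbor of $(H,H)$ is worth at least $11>8$.
\end{remark}

Dropping responsiveness admits preferences that EGL's statement does not cover.

\begin{example}
With two periods and two rooms $H$ and $L$, consider a student who prefers to start in $H$ and dislikes moving. She ranks
\[
(H,H)\succ(H,L)\succ(L,L)\succ(L,H)\succ(H,\emptyset_2)\succ(L,\emptyset_2),
\]
and the bundles with no first-period room are tied at the bottom. Her preference is monotonic and directionally separable. It is not responsive, since her favorite second room depends on her first.
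\end{example}

Our induction also never compares bundles from which an object has been dropped. EGL define directional separability on $X_{t-1}$, as above, but their induction for EF1 applies it to a bundle with a null object in an earlier period. That step calls for a broader reading of the condition, which the stated assumptions do not imply.

\begin{example}
Take three periods, with objects $H$ and $L$ in each. Let the utility of a bundle be the sum of the values $7$, $4$, and $0$ used above, minus $2$ if the bundle has no null object. This preference is monotonic and responsive, because improving one entry raises the sum by at least $3$. It is directionally separable, because any two bundles in the same $X_t$ are ranked by their sums. Yet $(L,L)\succ(\emptyset_1,H)$, as $8>7$, while $(L,L,L)\prec(\emptyset_1,H,L)$, as $10<11$.
\end{example}

The proof of Proposition~\ref{prop:main} applies~\eqref{eq:sep} only to bundles in $X_{t-1}$. It therefore establishes EGL's result under either reading.

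\end{document}
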